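\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nested Sparse Approximation Beyond Scale Invariance: Exact Conditions for Non-Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals with both element-wise and group-wise sparsity are commonly estimated by thresholding the elements first and the groups second. Beygi, Mitra and Str\"om proved that this nested rule is optimal for a class of non-convex group regularizers, provided that the inner regularizer is separable and scale invariant, which essentially means the $l_1$-norm. We determine when the rule is optimal if the inner regularizer is non-convex as well. Suppose that it is concave along rays; it may be non-separable and discontinuous. For every concave group regularizer, nesting is optimal if and only if the inner proximity operator agrees with that of its positively homogeneous tangent up to the radius where group shrinkage stops. The same condition is sufficient for every non-decreasing group regularizer. For separable inner regularizers and groups of at least three elements, we remove concavity of the inner regularizer and determine when the nested rule is the proximity operator of any function at all. The results give exact parameter ranges for SCAD and capped $l_1$ regularizers on trees of groups, and a corrected nested rule for MCP.
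\end{abstract}

\section{Introduction}
\IEEEPARstart{J}{oint} element-wise and group-wise sparsity arises in regression \cite{friedman}, source identification \cite{sprechmann} and the estimation of vehicular channels \cite{beygi}. Proximal algorithms for these problems repeatedly solve, for each group, the denoising problem
\begin{equation}\label{eq:J}
\min_{a\in\R^N} J(a),\qquad J(a)=\half\|b-a\|^2+g(a)+E(a),\qquad g(a)=f_g(\|a\|).
\end{equation}
The group regularizer $g$ switches the whole group on or off, and the inner regularizer $E$ promotes structure within it. This step is inexpensive when the proximity operators nest, that is, when
\begin{equation}\label{eq:nest}
P_{g+E}(b)=P_g\big(P_E(b)\big)\quad\text{for all } b\in\R^N .
\end{equation}

For convex regularizers, \eqref{eq:nest} has been studied extensively. It holds for the sparse group lasso \cite{friedman,sprechmann} and extends to trees of groups \cite{jenatton}. Yu \cite{yu} gave a general sufficient condition and showed that the convex functions that nest with all positively homogeneous convex $E$ are the radial ones; see also \cite[Prop.~3.14]{combettes}. Adly, Bourdin and Caubet \cite{adly} treat more general convex pairs by replacing $P_E$ with an implicitly defined operator. Recently, Yu and Jin \cite{yujin} identified the block Gram matrices for which the nested rule is exact, again with a convex, positively homogeneous $E$.

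Non-convex regularizers such as SCAD \cite{fan} and MCP \cite{zhang} reduce the bias of convex ones. Chartrand and Wohlberg \cite{chartrand} nest non-convex shrinkage operators within ADMM. The result closest to ours is Theorem~1 of Beygi, Mitra and Str\"om \cite{beygi}. They prove \eqref{eq:nest} for a class of continuous, non-decreasing $f_g$ that are differentiable away from zero and have $f_g(x)+x^2/2$ convex. Their inner regularizer is $E(a)=\sum_j f_e(a[j])$ with $f_e(\alpha x)=\alpha f_e(x)$ for $\alpha>0$. This scale invariance makes $f_e$ linear on each half-line, so SCAD and MCP are allowed only at the group level. When both levels are non-convex, Yao and Kwok \cite{yao} note the lack of an inexpensive closed-form proximal step and move the non-convexity into the loss.

In this work, we replace scale invariance by a necessary and sufficient condition. Since \eqref{eq:J} may have many local minima, subgradient conditions cannot certify optimality. We work with optimal values instead, and compare the length of the inner estimate with the decrease in the objective that it achieves. Two known ideas enter the proofs. One is the separation of length and direction, as in \cite{bauschke,jia}, which by itself handles a positively homogeneous $E$. The other is that proximity operators of non-convex functions select subgradients of convex potentials \cite{gribonval}.

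Our contributions are the following.
\begin{enumerate}
\item We characterize \eqref{eq:nest} for all inner regularizers that are concave along rays and for a class of group regularizers containing all concave ones (Theorem~\ref{thm:main}). The sufficiency part needs only a non-decreasing, lower semicontinuous $f_g$, and it contains \cite[Thm.~1]{beygi}.
\item For separable inner regularizers with no convexity, concavity or continuity, we determine when the nested rule solves any regularized denoising problem, and we identify that problem (Theorem~\ref{thm:sep}).
\item For trees of groups with concave regularizers, we reduce exactness of the nested rule to one inequality per edge (Corollary~\ref{cor:tree}). For example, SCAD nests with SCAD if and only if $\lambda_e\ge\mu_g\lambda_g$.
\end{enumerate}

Section~\ref{sec:opt} states the two theorems, Section~\ref{sec:reg} applies them, and Section~\ref{sec:con} concludes. Counterexamples and proofs are in the Appendices.

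\emph{Notation}: The $j$th element of $a$ is $a[j]$, $\|\cdot\|$ is the Euclidean norm, and $\theta$ always denotes a unit vector. We write $x_+=\max\{x,0\}$ and $\soft_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Lower semicontinuous is abbreviated to lsc, and almost every(where) to a.e.

\section{Joint Sparsity with Non-Convex Regularizers:\\ Optimization Results}\label{sec:opt}
Disjoint groups decouple, so we consider a single group of size $N$.

\subsection{Proximity Operator and Its Potential}
\begin{defn}
For a proper function $h:\R^N\to(-\infty,\infty]$, let
\[
P_h(b)=\argmin_a\big\{\half\|b-a\|^2+h(a)\big\},\qquad
\Psi_h(b)=\sup_a\big\{\ip ba-\half\|a\|^2-h(a)\big\}.
\]
Thus $P_h(b)$ is the set of global minimizers, and $P_g(P_E(b))$ is the union of the sets $P_g(v)$ over $v\in P_E(b)$.
\end{defn}

\begin{rem}\label{rem:der}
The potential $\Psi_h$ is convex, and each $a\in P_h(b)$ is a subgradient of it at $b$. Hence, wherever $s\mapsto\Psi_h(b+sd)$ is differentiable, its derivative equals $\ip ad$ for every $a\in P_h(b+sd)$.
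\end{rem}

\begin{rem}\label{rem:adm}
Call $h$ \emph{admissible} if it is lsc, $h(0)=0$, and $h\ge-\mu\|\cdot\|^2$ for some $\mu<1/2$. Then $P_h$ has non-empty values, is locally bounded and has a closed graph \cite[Thm.~1.25]{rw}. Moreover, $\Psi_h$ is finite and $\Psi_h\ge0=\Psi_h(0)$. The function $\rho_h=\sqrt{2\Psi_h}$ is continuous, and convexity of $\Psi_h$ gives
\begin{equation}\label{eq:star}
\rho_h(sb)\le\sqrt s\,\rho_h(b),\qquad 0\le s\le1 .
\end{equation}
\end{rem}

\begin{rem}\label{rem:hom}
Let $H$ be admissible and positively homogeneous, \emph{i.e.}, $H(sa)=sH(a)$ for $s>0$. Maximizing along each ray gives $\rho_H(b)=\sup_\theta(\ip b\theta-H(\theta))_+$, and shows that every vector in $P_H(b)$ has length $\rho_H(b)$. In particular, $\rho_H$ is $1$-Lipschitz.
\end{rem}

\subsection{Optimality of Nesting for Ray-Concave Regularizers}
We use the following normalization.

\medskip\noindent{\bf Assumption I:}
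\begin{enumerate}[i.]
\item $f_g:[0,\infty)\to[0,\infty)$ is lsc, non-decreasing and not identically zero, with $f_g(0)=0$.
\item $E:\R^N\to[0,\infty]$ is lsc, with $E(0)=0$.
\end{enumerate}
\medskip

The operator $P_g$ keeps the direction of its input and changes its length $r\ge0$. The scalar rule and its optimal value are
\[
T(r)=\argmin_{t\ge0}\big\{\half(r-t)^2+f_g(t)\big\},\qquad
m(r)=\min_{t\ge0}\big\{\half(r-t)^2+f_g(t)\big\}.
\]

\begin{defn}
The \emph{shrinkage radius} of $f_g$ is
\[
\tau=\tau(f_g)=\sup\{r:T(r)\ne\{r\}\}\in(0,\infty].
\]
We call $f_g$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $r\notin T(r)$ for $0<r<\tau$, and
\item[(R2)] $T(r)\cap T(r')\subset\{0\}$ for $r\ne r'$.
\end{enumerate}
\end{defn}
Every concave $f_g$ is regular. So is every $f_g$ that is differentiable on $(0,\infty)$ and is constant to the right of each positive zero of $f_g'$ (Lemma~\ref{lem:T}).

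\begin{defn}
The regularizer $E$ is \emph{ray-concave} if, for every $\theta$, the function $t\mapsto E(t\theta)$ is either finite and concave on $[0,\infty)$ or infinite for all $t>0$. Its \emph{tangent} is
\[
H(a)=\lim_{t\downarrow0}\frac{E(ta)}t=\sup_{t>0}\frac{E(ta)}t .
\]
\end{defn}
The tangent is lsc and positively homogeneous, and $H\ge E$. Ray-concave regularizers include all norms, $\|a\|_1-\|a\|$, and the constraint that $a$ has at most a given number of non-zero elements. They also include sums of $l_0$, $l_q$ ($0<q<1$), logarithmic, capped $l_1$, SCAD or MCP terms applied to elements, differences, overlapping group norms or singular values. Complex vectors are covered by identifying $\mathbb C^N$ with $\R^{2N}$.

\begin{thm}\label{thm:main}
Let Assumption I hold, and let $E$ be ray-concave with tangent $H$. Consider the statements
\begin{enumerate}[(a)]
\item $P_E(b)=P_H(b)$ whenever $\rho_H(b)<\tau$;
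\item $P_{g+E}(b)=P_g(P_E(b))$ for all $b$;
\item $P_{g+E}(b)\cap P_g(P_E(b))\ne\varnothing$ for all $b$.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $f_g$ is regular, and in particular if $f_g$ is concave, the three statements are equivalent.
\end{thm}
Appendix~\ref{app:main} contains the proof. Condition (a) depends on the group regularizer only through the number $\tau$. For a scale invariant $E$ we have $E=H$, so (a) is automatic. This recovers \cite[Thm.~1]{beygi} without its continuity, differentiability, weak convexity or separability requirements.\footnote{An $f_e$ allowed in \cite{beygi} becomes non-negative after subtracting a linear function. This translates $b$ by the same vector on both sides of \eqref{eq:nest}.}

Even when (a) fails, the nested estimate has a computable error bound.
\begin{coro}\label{cor:gap}
Let Assumption I hold and let $E$ be ray-concave. For $v\in P_E(b)$ and $u\in P_g(v)$,
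\[
J(u)-\min J\le m(\|v\|)-m(\rho_E(b)),\qquad \rho_E(b)^2=\|b\|^2-\|b-v\|^2-2E(v).
\]
In particular, $u$ is a global minimizer if $\rho_E(b)\ge\min\{\|v\|,\tau\}$.
\end{coro}

\subsection{Nesting for General Element-Wise Regularizers}
For a separable $E$ we can drop concavity along rays. We can also decide whether the nested rule is optimal for some regularizer other than $g+E$. For $k>0$, consider the condition that, for some $\lambda\ge0$,
\begin{equation}\tag{$S_k$}
P_{f_e}(x)=\{k\soft_\lambda(x)\}\quad\text{whenever } |x|<\lambda+\tau/k .
\end{equation}

\begin{thm}\label{thm:sep}
Let Assumption I hold with $f_g$ concave and $E(a)=\sum_{j=1}^Nf_e(a[j])$, where $f_e$ is even and finite. Let $N\ge3$.
\begin{enumerate}[i)]
\item If $(S_k)$ holds, then $P_{g/k+E}(b)\subset P_g(P_E(b))$ for all $b$. The two sets are equal if $\tau=\infty$ or $T(\tau)=\{\tau\}$.
\item Suppose that $P_{f_e}(x)\subset(0,\tau)$ for some $x$. If some proper function $h$ satisfies $P_h(b)\cap P_g(P_E(b))\ne\varnothing$ for all $b$, then $(S_k)$ holds for some $k>0$.
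\item Statement (c) of Theorem~\ref{thm:main} holds if and only if $(S_1)$ holds.
\end{enumerate}
\end{thm}
Appendix~\ref{app:sep} contains the proof, in which part i) is established for every $N\ge1$. The extra hypothesis in ii) is automatic when $\tau=\infty$. It excludes cases such as hard thresholding at a level above $\tau$, after which the group step does nothing.

\section{Nesting of Sparsity-Inducing Regularizers}\label{sec:reg}
Extend a scalar regularizer $f$ to an even function on $\R$. Its \emph{soft range} $\ell(f)$ is the supremum of the $l>0$ for which some $\lambda\ge0$ satisfies $P_f(x)=\{\soft_\lambda(x)\}$ on $|x|<\lambda+l$. We set $\ell(f)=0$ if there is no such $l$. Thus $(S_1)$ reads $\tau(f_g)\le\ell(f_e)$. The values in Table~\ref{tab} are verified in Appendix~\ref{app:reg}.

\begin{table}[h]
\centering
\caption{Soft range and shrinkage radius}\label{tab}
\begin{tabular}{|l|l|c|c|}
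\hline
Regularizer & Definition for $x>0$ & $\ell$ & $\tau$\\ \hline
$l_1$ & $f=\lambda x$ & $\infty$ & $\infty$\\
SCAD, $\mu>2$ & $f'=\min\{\lambda,(\mu\lambda-x)_+/(\mu-1)\}$ & $\lambda$ & $\mu\lambda$\\
Capped $l_1$, $c>\lambda/2$ & $f=\lambda\min\{x,c\}$ & $c-\lambda/2$ & $c+\lambda/2$\\
MCP, $\mu>1$ & $f'=(\lambda-x/\mu)_+$ & $0$ & $\mu\lambda$\\
$l_0$ & $f=\lambda$ & $0$ & $\sqrt{2\lambda}$\\
$l_q$, $0<q<1$ & $f=\lambda x^q$ & $0$ & $\infty$\\
Logarithmic & $f=\lambda\log(1+x/c)$ & $0$ & $\infty$\\ \hline
\end{tabular}
\end{table}

Since Theorem~\ref{thm:main} allows a non-separable $E$, it can be applied repeatedly. Consider a finite rooted tree of non-empty index sets, in which the children of a group are disjoint subsets of it. Give each group $G$ a concave regularizer $f_G$ satisfying Assumption I.i, and put
\[
\Omega_G(a)=f_G(\|a_G\|)+E_G(a),\qquad E_G=\sum_{C\text{ child of }G}\Omega_C .
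\]
The \emph{nested pass} applies the proximity operators of the terms $f_G(\|a_G\|)$ from the leaves to the root, as in the convex case \cite{jenatton}.

\begin{coro}\label{cor:tree}
The nested pass computes $P_{\Omega_G}$ at every group $G$ if and only if $\tau(f_G)\le\ell(f_C)$ whenever $C$ is a child of $G$. In particular, for concave $f_e$ and $f_g$ and every $N\ge1$, identity \eqref{eq:nest} holds if and only if $\tau(f_g)\le\ell(f_e)$.
\end{coro}
Appendix~\ref{app:tree} contains the proof. We record three consequences.

\emph{SCAD.} Element-wise SCAD nests with group SCAD or group MCP exactly when $\lambda_e\ge\mu_g\lambda_g$. Equal parameters therefore fail. For instance, take SCAD at both levels with $\lambda=1$, $\mu=3$, $N=1$ and $b=2.75$. The nested rule returns $2$, whereas the minimizer is $0.75$.

\emph{MCP.} Element-wise MCP does not satisfy \eqref{eq:nest} with any non-zero concave group regularizer, but the rule can be corrected. Take MCP at both levels with $1/\mu_e+1/\mu_g<1$, and let $k=\mu_e/(\mu_e-1)$. Then $kf_g$ is MCP with parameters $k\lambda_g$ and $\mu_g/k>1$. Theorem~\ref{thm:sep}, applied to $kf_g$, gives
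\[
P_{g+E}=P_{kg}\circ P_E\qquad\text{if }\ \mu_g\lambda_g\le\mu_e\lambda_e .
\]
For $N\ge3$ this inequality is also necessary.

\emph{$l_0$, $l_q$ and logarithmic regularizers.} For $N\ge3$, applying one of these element-wise operators and then group soft-thresholding does not give the proximity operator of any function. Indeed, $(S_k)$ with $\tau=\infty$ would make $f_e$ a polynomial of degree at most two on $[0,\infty)$; see \eqref{eq:quad}.

\section{Conclusions}\label{sec:con}
The nested rule needs the inner proximity operator to behave like that of a scale invariant regularizer only below the shrinkage radius of the group regularizer. For concave group regularizers this requirement is also necessary, both for ray-concave inner regularizers and for even, finite, separable ones on at least three elements. We have not classified inner regularizers outside these two classes. The examples in Appendix~\ref{app:reg} show that further solutions occur there.

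\appendices

\section{Regularizers and Counterexamples}\label{app:reg}
{\bf Table~\ref{tab}}: Suppose that $f$ is admissible and $P_f(x)=\{k\soft_\lambda(x)\}$ for $|x|<\lambda+l/k$, where $l>0$. Remark~\ref{rem:der} gives $\Psi_f(x)=\frac k2(|x|-\lambda)_+^2$ there. Evaluating $\Psi_f$ at its maximizer, and using the closed graph at the endpoints, we obtain
\begin{equation}\label{eq:quad}
f(a)=\lambda|a|+\half(1/k-1)a^2,\qquad |a|\le l .
\end{equation}
Thus $\ell(f)>0$ forces $f$ to be linear on an interval $[0,l]$, with slope $f'(0+)=\lambda$. This explains the zero entries. For SCAD and MCP, the rule $T$ is zero on $[0,\lambda]$ and inverts the increasing map $t\mapsto t+f'(t)$ beyond $\lambda$. For capped $l_1$, the soft-thresholding value $\lambda x-\lambda^2/2$ and the constant $\lambda c$ cross at $x=c+\lambda/2$. The $l_0$ rule is hard thresholding at $\sqrt{2\lambda}$. In the remaining rows $f'>0$ everywhere, so $\tau=\infty$.

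{\bf Ray-concavity cannot be dropped from (c)$\Rightarrow$(a)}: Let $g(a)=\|a\|$ and $E(a)=\phi(\|a\|)$, where $\phi(r)=r+\epsilon\sin2\pi r$ and $0<\epsilon<1/(4\pi^2)$. The map $B(r)=r+\phi'(r)$ is increasing on $\R$, and $B(r+1)=B(r)+1$. The lengths of $P_E(b)$ and $P_{g+E}(b)$ are $(B^{-1}(\|b\|))_+$ and $(B^{-1}(\|b\|)-1)_+$. Hence (b) holds, although $P_E\ne P_H$ and $\tau=\infty$.

{\bf (R1) cannot be dropped}: Let $f_g(r)=\half(r-2)_+^2$, and let $E(a)=1/2$ for $a\ne0$. Both sides of \eqref{eq:nest} equal $\{0\}$, $\{0,b\}$ or $P_g(b)$ according as $\|b\|<1$, $\|b\|=1$ or $\|b\|>1$. However, $P_H\equiv\{0\}$, so (a) fails.

{\bf Theorem~\ref{thm:sep} needs $N\ge3$}: Let $N=2$ and $f_g(r)=1/2$ for $r>0$, so that $\tau=1$. For $0<\epsilon<1/(2\pi)$, the function $\omega(y)=2y+\epsilon\sin4\pi y$ is increasing and satisfies $\omega(y)+\omega(\half-y)=1$. Let $\psi$ be the even function that vanishes on $[0,\lambda]$ and whose inverse on $[\lambda,\infty)$ is $\xi(y)=\lambda+\int_0^y\omega^{-1/2}$. It is convex and differentiable, with $(\psi')^2=\omega(\psi)$.

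Since $\int_0^y\omega^{-1/2}-\sqrt{2y}$ is bounded, a large $\lambda$ gives $\psi(x)\le x^2/2$. Then $f_e(a)=\psi^*(a)-a^2/2$, with $\psi^*$ the convex conjugate, is finite and non-negative, and $\Psi_{f_e}=\psi$. Put $y_j=\psi(b[j])$. The number $\|P_E(b)\|^2-1=\omega(y_1)+\omega(y_2)-1$ has the same sign as $\Psi_E(b)-\half=y_1+y_2-\half$. The first sign determines whether the nested rule returns $P_E(b)$ or zero, and the second determines the same choice in \eqref{eq:J}. Hence \eqref{eq:nest} holds, but no $(S_k)$ does.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}}\label{app:main}
The proof uses four lemmas. Write
\[
L_b(a)=\ip ba-\half\|a\|^2-E(a),
\]
so that $P_E(b)$ maximizes $L_b$ and $P_{g+E}(b)$ maximizes $L_b-g$. We also use an elementary fact: if the sum of a concave and a differentiable function of one variable has an interior minimum, then the concave function is differentiable there. Indeed, minimality and concavity order its two one-sided derivatives in opposite ways.

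\begin{lem}\label{lem:T}
Let $f_g$ satisfy Assumption I.i, and put $\tau_0=\inf_{t>0}\{t/2+f_g(t)/t\}<\infty$.
\begin{enumerate}[i)]
\item $T(r)\subset[0,r]$ and $P_g(r\theta)=T(r)\theta$. If $r<r'$, then $\max T(r)\le\min T(r')$. Also, $0\in T(r)$ if and only if $r\le\tau_0$, and $\tau_0\le\tau$.
\item $m$ is locally Lipschitz and non-decreasing, with $m'(r)=r-t$ for a.e.\ $r$ and all $t\in T(r)$. We have $\tau>0$. For $r\ge\tau$, we have $r\in T(r)$ and $f_g(r)=m(r)=m(\tau)$.
\item $f_g$ is regular if it is concave, or if it is differentiable on $(0,\infty)$ and constant to the right of each positive zero of $f_g'$.
\end{enumerate}
\end{lem}
\begin{proof}
i) A value $t>r$ is worse than $t=r$. For $r>0$, the unique point of length $t$ nearest to $r\theta$ is $t\theta$, while $P_g(0)=\{0\}$. Adding the optimality inequalities for $t\in T(r)$ and $t'\in T(r')$ gives $(r'-r)(t'-t)\ge0$. Comparing $t=0$ with every $t>0$ gives the claims on $\tau_0$.

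ii) Apply Remark~\ref{rem:der} to $m(r)=r^2/2-\Psi_g(r\theta)$. On an open half-line where $T(r)=\{r\}$, we have $m=f_g$ and $m'=0$ a.e. The closed graph and continuity of $m$ give the claims at its endpoint. That half-line cannot be $(0,\infty)$, since $f_g\not\equiv0$.

iii) In both cases, $0<t\in T(r)$ implies $r=t+f_g'(t)$, which gives (R2). If $0<r\in T(r)$, then $f_g'(r)=0$, so $f_g$ is constant on $[r,\infty)$. For $r'>r$, part i) gives $T(r')\subset[r,r']$, and hence $T(r')=\{r'\}$. Thus $r\ge\tau$, which is (R1).
\end{proof}

\begin{lem}\label{lem:low}
Let $E$ be ray-concave, and let $v=r\theta\in P_E(b)$ with $r>0$. Then
\begin{enumerate}[i)]
\item $L_b(t\theta)\ge\Psi_E(b)-\half(t-r)^2$ for all $t\ge0$;
\item $\rho_E(b)\le\|v\|$, and equality implies that $E=H$ on the segment $[0,v]$;
\item $\rho_E(b+s\theta)\ge\rho_E(b)+s$ for all $s\ge0$.
\end{enumerate}
Part ii) also holds when $v=0$.
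\end{lem}
\begin{proof}
Put $e(t)=E(t\theta)$ and $p=\ip b\theta-r$. Optimality along the ray gives $e'(r)=p$, so
\begin{equation}\label{eq:tan}
e(t)\le e(r)+p(t-r),\qquad t\ge0 .
\end{equation}
Substituting this in $L_b(t\theta)$ gives i), with equality exactly when \eqref{eq:tan} is an equality.

Taking $t=0$ gives $\rho_E(b)\le r$. If equality holds, then $e(r)=pr$, so $e(t)\le pt$ for all $t$ and $H(\theta)=p$. Concavity gives $e(t)\ge pt$ on $[0,r]$, which proves ii). If $v=0$, then $\rho_E(b)=0$.

Finally, i) and ii) yield
\[
\Psi_E(b+s\theta)\ge L_b((r+s)\theta)+s(r+s)\ge\Psi_E(b)+rs+\half s^2\ge\half(\rho_E(b)+s)^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:up}
Let $E$ be admissible and $0<\sigma\le\rho_E(b)$. Suppose that $E(sa)\ge sE(a)$ whenever $\|a\|=\sigma$ and $0<s<1$. Then
\begin{equation}\label{eq:up}
L_b(t\theta)\le\Psi_E(b)-\half(\sigma-t)^2,\qquad 0\le t<\sigma .
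\end{equation}
The inequality is strict if $\sigma<\rho_E(b)$. Equality with $t>0$ implies $\sigma\theta\in P_E(b)$.
\end{lem}
\begin{proof}
For $0<t<\sigma$, the hypothesis gives
\[
L_b(t\theta)+\half t^2\le\frac t\sigma\big(L_b(\sigma\theta)+\half\sigma^2\big)\le\frac t\sigma\big(\Psi_E(b)+\half\sigma^2\big).
\]
The resulting bound is also true at $t=0$. It can be rewritten as
\[
L_b(t\theta)\le\Psi_E(b)-\half(\sigma-t)^2-\half(1-t/\sigma)\big(\rho_E(b)^2-\sigma^2\big).
\]
All three claims follow.
\end{proof}

\begin{lem}\label{lem:suf}
Let $f_g$ satisfy Assumption I.i. Let $E$ and $H$ be admissible, with $H$ positively homogeneous, and suppose that (a) holds. Assume either that $E$ is ray-concave with tangent $H$, or that $E(a)=H(a)$ for $\|a\|\le\tau$. Then $P_{g+E}(b)\subset P_g(P_E(b))$ for all $b$. Equality holds under the first assumption. It holds under the second if $\tau=\infty$ or $T(\tau)=\{\tau\}$.
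\end{lem}
\begin{proof}
Under either assumption, the condition on $E$ in Lemma~\ref{lem:up} holds for every finite $\sigma\le\tau$. Fix $b$, and write $\rho=\rho_E(b)$ and $\Psi=\Psi_E(b)$.

Case (I): $\rho>\tau$. By Lemma~\ref{lem:up} with $\sigma=\tau$, every $a$ with $\|a\|<\tau$ satisfies $L_b(a)<\Psi$ and $L_b(a)-g(a)<\Psi-m(\tau)$. For $\|a\|\ge\tau$ we have $g(a)=m(\tau)$. Therefore $P_{g+E}(b)=P_E(b)$, and every $v$ in this set has $\|v\|\ge\tau$. Such a $v$ belongs to $P_g(v)$. It is the only element of $P_g(v)$ if $\|v\|>\tau$ or $T(\tau)=\{\tau\}$. In the ray-concave case, $\|v\|\ge\rho>\tau$ by Lemma~\ref{lem:low}.

Case (II): $\rho\le\tau$. We first show that $\rho_H(b)=\rho$. By (a), \eqref{eq:star} and Remark~\ref{rem:der}, integration along segments from the origin gives $\rho_E=\rho_H$ on $\{\rho_H<\tau\}$. By \eqref{eq:star} and continuity, this extends to $\{\rho_H\le\tau\}$. If $\rho_H(b)>\tau$, some $s<1$ would satisfy $\tau=\rho_H(sb)=\rho_E(sb)\le\sqrt s\,\rho$, which is impossible. Hence $\rho_H(b)=\rho$.

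Choose $w\in P_H(b)$. It has length $\rho$ and satisfies $E(w)\le H(w)$, so $w\in P_E(b)$. Lemma~\ref{lem:up} with $\sigma=\rho$ and monotonicity of $f_g$ give, for all $a$,
\begin{equation}\label{eq:cert}
L_b(a)\le\Psi-\half(\rho-\|a\|)_+^2,\qquad L_b(a)-g(a)\le\Psi-m(\rho).
\end{equation}
Both bounds are trivial if $\rho=0$. By (a) and the first bound, every $v\in P_E(b)$ satisfies
\begin{equation}\label{eq:alt}
\|v\|=\rho\qquad\text{or}\qquad\|v\|>\rho=\tau .
\end{equation}

Let $v\in P_E(b)$. In the second alternative, $P_g(v)=\{v\}$ and $g(v)=m(\rho)$. In the first, write $v=\rho\theta$. Then $E$ is linear on $[0,v]$, by Lemma~\ref{lem:low} or by assumption, so $L_b(t\theta)=\Psi-\half(\rho-t)^2$ on $[0,\rho]$. In both alternatives, every $u\in P_g(v)$ attains the second bound in \eqref{eq:cert}. Thus $P_g(P_E(b))\subset P_{g+E}(b)$.

Conversely, let $a$ attain that bound, and put $t=\|a\|$. If $t\ge\rho$, then $g(a)\ge f_g(\rho)\ge m(\rho)$ forces $a\in P_E(b)$ and $\rho\in T(\rho)$. By \eqref{eq:alt}, $a\in P_g(a)$. If $t<\rho$, then $t\in T(\rho)$ and \eqref{eq:up} is an equality. For $t>0$ this gives $\rho a/t\in P_E(b)$ and $a\in P_g(\rho a/t)$. For $t=0$ it gives $a\in P_g(w)$.
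\end{proof}

{\bf Proof of Theorem~\ref{thm:main}:} Lemma~\ref{lem:suf} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) holds because $P_{g+E}(b)$ is non-empty. Now assume (c), with $f_g$ regular. For each $b$, choose $v\in P_E(b)$ and $u\in P_g(v)\cap P_{g+E}(b)$. Define
\[
r=\|v\|,\qquad t=\|u\|,\qquad W=\Psi_E(b)-\Psi_{g+E}(b),\qquad
R=\begin{cases}r,&t>0,\\ \rho_E(b),&t=0.\end{cases}
\]

\emph{Step 1: We have $W=m(R)$, $t\in T(R)$ and $R\ge\rho_E(b)$.} The last claim follows from Lemma~\ref{lem:low}. If $t=0$, then $\Psi_{g+E}(b)=0$ and $R\le r\le\tau_0$. Hence $0\in T(R)$ and $m(R)=R^2/2=W$.

If $t>0$, write $v=r\theta$, $u=t\theta$, $\beta=\ip b\theta$ and $e(x)=E(x\theta)$. Let $p'$ be a supergradient of $e$ at $t$. The point $t$ minimizes $\half(\beta-x)^2+e(x)+f_g(x)$ over $x\ge0$. It remains a minimizer when $e(x)$ is replaced by its majorant $e(t)+p'(x-t)$. Since $t>0$, it follows that $\beta-p'>0$ and $t\in T(\beta-p')$. We also have $t\in T(r)$, so (R2) gives $p'=\beta-r=e'(r)$. Thus \eqref{eq:tan} is an equality at $t$, and
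\[
\Psi_{g+E}(b)=\Psi_E(b)-\half(r-t)^2-f_g(t)=\Psi_E(b)-m(r).
\]

\emph{Step 2: If $\rho_E(b)<\tau$, then $R=\rho_E(b)$.} By (R1) and the closed graph of $T$, the function $x-\max T(x)$ has a positive lower bound on each compact subset of $(0,\tau)$. By Lemma~\ref{lem:T}, $m$ is therefore strictly increasing on $[0,\tau)$, and its inverse is locally Lipschitz on $(0,m(\tau))$. Here $m(\infty)$ denotes the limit of $m$.

Evaluate all the quantities above at $sb$, for $0\le s\le1$, and put $y(s)=\Psi_E(sb)$. Both $y$ and $W$ are Lipschitz in $s$ and vanish at $s=0$. By Remark~\ref{rem:der}, for a.e.\ $s$,
\[
y'=\ip bv\ge0,\qquad W'=\ip b{v-u}.
\]
Since $u\in[0,v]$, the function $W$ is non-decreasing. Hence $I=\{s:0<W(s)<m(\tau)\}$ is an interval, possibly empty. On $I$, the function $R=m^{-1}(W)$ is locally Lipschitz with values in $(0,\tau)$, and a.e.
\[
W'=(1-t/R)\,y',\qquad W'=(R-t)R'.
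\]
The first identity follows from the definition of $R$. The second holds because $m(x)\le\half(x-t)^2+f_g(t)$, with equality at $x=R$.

As $t<R$ by (R1), we obtain $(R^2/2)'=y'$ a.e.\ on $I$. At the left end of $I$ we have $R\to0$, and $0\le y\le R^2/2$ by Step 1. Consequently $R(s)=\rho_E(sb)$ on $I$. In particular, $W\le m(\rho_E(b))<m(\tau)$ on $I$, so by continuity $W$ never reaches $m(\tau)$. Thus either $1\in I$, or $W(1)=0$ and $R(1)=\rho_E(b)=0$. This proves the claim.

Since $t=0$ implies $r\le\tau_0$, the chosen vector $v$ satisfies
\begin{equation}\label{eq:short}
\|v\|\le\max\{\rho_E(b),\tau_0\}\qquad\text{whenever }\rho_E(b)<\tau .
\end{equation}

\emph{Step 3: We have $\rho_E=\rho_H$ on $\{\rho_H<\tau\}$.} Note that $\rho_H\le\rho_E$ everywhere, since $H\ge E$. Fix a finite $\sigma>0$ in $[\tau_0,\tau]$, and suppose that $\rho_E(b)=\sigma$. For $s<1$, \eqref{eq:star} and \eqref{eq:short} provide a vector of length at most $\sigma$ in $P_E(sb)$. By the closed graph, $P_E(b)$ contains such a vector too. Lemma~\ref{lem:low}.ii shows that $E=H$ at this vector. Therefore
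\begin{equation}\label{eq:level}
\rho_E(b)=\sigma\quad\Longrightarrow\quad\rho_H(b)=\sigma .
\end{equation}

Now let $\rho_H(b)<\sigma$. Then $\rho_E(b)<\sigma$, since otherwise some point of $[0,b]$ would violate \eqref{eq:level}. If $\rho_E(b)=0$, there is nothing to prove. Otherwise, take $r\theta\in P_E(b)$, where $r>0$. By Lemma~\ref{lem:low}.iii and continuity, $\rho_E(b+s\theta)=\sigma$ for some $s>0$. Since $\rho_H$ is $1$-Lipschitz,
\[
\rho_E(b)+s\le\sigma=\rho_H(b+s\theta)\le\rho_H(b)+s .
\]
Hence $\rho_E(b)=\rho_H(b)$. Take $\sigma=\tau$ if $\tau$ is finite, and let $\sigma\to\infty$ otherwise.

\emph{Step 4: Statement (a) holds.} Let $\rho_H(b)<\tau$. Since $E\le H$ and the optimal values agree, $P_H(b)\subset P_E(b)$. Conversely, any $v\in P_E(b)$ is a subgradient at $b$ of $\Psi_E$, which equals $\rho_H^2/2$ near $b$. As $\rho_H$ is $1$-Lipschitz, $\|v\|\le\rho_H(b)=\rho_E(b)$. Lemma~\ref{lem:low}.ii gives $E(v)=H(v)$, so $v\in P_H(b)$. \hfill$\square$

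\medskip
{\bf Proof of Corollary~\ref{cor:gap}:} Lemma~\ref{lem:low}.i gives $L_b(u)-g(u)\ge\Psi_E(b)-m(\|v\|)$, and this is trivial if $v=0$. For a ray-concave $E$, Lemma~\ref{lem:up} applies with $\sigma=\rho_E(b)$ whenever this number is positive. Thus \eqref{eq:cert} holds for every $b$. Subtracting the two bounds gives the inequality, and Lemma~\ref{lem:T}.ii gives the last claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
{\bf Part i):} The function $\tilde E=kE+\frac{k-1}2\|\cdot\|^2$ is admissible and separable. Multiplying the objectives by $k$ shows that
\[
P_E(b)=P_{\tilde E}(kb),\qquad P_{g/k+E}(b)=P_{g+\tilde E}(kb).
\]
Let $H=k\lambda\|\cdot\|_1$. By $(S_k)$, the operator $P_{\tilde E}$ acts as $\soft_{k\lambda}$ on elements of magnitude below $k\lambda+\tau$. Hence $P_{\tilde E}=P_H$ on $\{\rho_H<\tau\}$. By \eqref{eq:quad}, $\tilde E(a)=H(a)$ for $\|a\|\le\tau$. Lemma~\ref{lem:suf} now gives the claim.

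\medskip
{\bf Part ii):} Let $\psi=\Psi_{f_e}$. It is even and convex, and $0\le\psi(x)\le x^2/2$, so $\psi'(0)=0$. Since $f_e$ is finite, the right derivative $\psi'_+$ tends to infinity. Let $\lambda$ be the largest zero of $\psi$, and let $\xi:[0,\infty)\to[\lambda,\infty)$ be the inverse of $\psi$. Define
\[
\omega(0)=0,\qquad \omega(y)=\psi'_+(\xi(y))^2\quad(y>0).
\]
On $(0,\infty)$, the function $\omega$ is positive, non-decreasing, right-continuous and unbounded.

We consider only inputs $b$ whose first three elements are non-negative and whose other elements vanish. For each of them choose $v\in P_E(b)$ and $u\in P_g(v)\cap P_h(b)$. The potential $\Psi_h$ is finite, since $P_h$ has non-empty values. Steps 1 and 2 do not use the hypothesis $P_{f_e}(x)\subset(0,\tau)$.

\emph{Step 1: $\Psi_h$ is a function of $\Psi_E$.} The function
\[
F(y_1,y_2,y_3)=\Psi_h(\xi(y_1),\xi(y_2),\xi(y_3),0,\dots,0)
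\]
is continuous on $[0,\infty)^3$ and locally Lipschitz in the interior. By Remark~\ref{rem:der}, at a.e.\ interior point we have $\xi'(y_j)=1/v[j]$ and $\partial F/\partial y_j=u[j]/v[j]$. These three partial derivatives are equal, because $u$ is a multiple of $v$. Thus $F=\chi(y_1+y_2+y_3)$, where $\chi$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$.

If $0\le b[j]<\lambda$, then $v[j]=u[j]=0$. Hence $\Psi_h$ is constant as $b[j]$ ranges over $[0,\lambda]$. It follows that $\Psi_h(b)=\chi(\Psi_E(b))$ for all the inputs considered.

Call a triple $(y_1,y_2,y_3)$ with sum $y>0$ \emph{smooth} if $\chi$ is differentiable at $y$ and $\omega$ is continuous at each non-zero $y_j$. Associate with it the input with $b[j]=\xi(y_j)$ if $y_j>0$, and $b[j]=0$ otherwise. Then $\Psi_E$ is differentiable at $b$. Differentiating $\Psi_h(sb)=\chi(\Psi_E(sb))$ at $s=1$ gives $\ip bu=\chi'(y)\ip bv$, where $\ip bv>0$. Therefore every smooth triple satisfies
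\begin{equation}\label{eq:chi}
\chi'(y)\,r\in T(r),\qquad r^2=\|v\|^2=\omega(y_1)+\omega(y_2)+\omega(y_3).
\end{equation}

\emph{Step 2: A threshold property.} Put $\sigma=\tau$ if $\tau<\infty$. Otherwise, choose any $\sigma>\max\{\tau_0,\sqrt{\omega(1)}\}$. No number $c$ can satisfy both $cr\in T(r)$ and $cr'\in T(r')$ with $0<r<\sigma<r'$. Indeed, $c=0$ contradicts $r'>\tau_0$, and $c=1$ contradicts (R1). If $0<c<1$, then
\[
f_g'(cr)=(1-c)r<(1-c)r'=f_g'(cr'),
\]
which contradicts concavity. By \eqref{eq:chi}, two smooth triples with the same sum cannot have their values of $r$ strictly on opposite sides of $\sigma$.

Let $Y=\inf\{y>0:\omega(y)\ge\sigma^2\}<\infty$. For a.e.\ $y\in(0,Y)$, the triple $(y,0,0)$ is smooth and has $r<\sigma$. For a.e.\ $y>Y$, some triple $(y-\epsilon,\epsilon,0)$ with $0<\epsilon<y-Y$ is smooth and has $r>\sigma$. We conclude that
\begin{equation}\label{eq:thr}
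\sum_jy_j<Y\ \Rightarrow\ \sum_j\omega(y_j)\le\sigma^2,\qquad
\sum_jy_j>Y\ \Rightarrow\ \sum_j\omega(y_j)\ge\sigma^2
\end{equation}
for smooth triples whose sum lies outside a null set. Since $\omega$ is non-decreasing, \eqref{eq:thr} extends to all non-negative triples. For the first implication, increase the entries slightly. For the second, decrease the positive entries slightly.

\emph{Step 3: If $Y>0$, then $\omega$ is linear on $[0,Y)$.} Let $s\in(0,Y)$ be such that $\omega$ is continuous at $Y-s$. This excludes only countably many $s$. For $0\le z\le s$, apply \eqref{eq:thr} to $(z,s-z,Y-s\pm\epsilon)$ and let $\epsilon\downarrow0$. This gives
\begin{equation}\label{eq:frame}
\omega(z)+\omega(s-z)+\omega(Y-s)=\sigma^2 .
\end{equation}
Comparing with $z=0$ yields Cauchy's equation $\omega(z)+\omega(s-z)=\omega(s)$. Its first term is right-continuous in $z\in(0,s)$ and its second is left-continuous, so $\omega$ is continuous on $(0,s)$. Letting $s$ approach $Y$, we see that $\omega$ is continuous on $(0,Y)$, and therefore additive there. Hence $\omega(y)=2ky$ on $[0,Y)$ for some $k>0$, and \eqref{eq:frame} gives $2kY=\sigma^2$.

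Solving $\psi'=\sqrt{2k\psi}$ gives $\psi(x)=\frac k2(|x|-\lambda)_+^2$ for $|x|<\lambda+\sigma/k$. By Remark~\ref{rem:der}, $P_{f_e}(x)=\{k\soft_\lambda(x)\}$ on this interval.

If $\tau=\infty$, then $Y\ge1$ by the choice of $\sigma$. The slope $k$ does not depend on $\sigma$, so letting $\sigma\to\infty$ proves $(S_k)$. If $\tau<\infty$, take $x$ with $P_{f_e}(x)\subset(0,\tau)$. Then $x>\lambda$, and $\psi'_+(x)\in P_{f_e}(x)$ by the closed graph. Thus $\omega(\psi(x))<\tau^2$, so $Y>0$ and $(S_k)$ follows.

\medskip
{\bf Part iii):} By part i), $(S_1)$ implies (c). Conversely, assume (c), and apply Steps 1 and 2 with $h=g+E$. In this case $\chi(0)=0$.

We first show that $Y>0$. If $Y=0$, then a.e.\ $y>0$ is the sum of a smooth triple with $r>\sigma\ge\tau_0$. By \eqref{eq:chi}, $\chi'>0$ a.e., so $\chi>0$ on $(0,\infty)$. On the other hand, take $b=(\lambda+\epsilon,0,\dots,0)$ with $0<\epsilon<1$. Then $u=(t,0,\dots,0)$ with $0\le t\le2\lambda+2$, and $\psi(\lambda)=0$ gives
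\[
\chi(\psi(\lambda+\epsilon))=\Psi_{g+E}(b)\le\epsilon t-f_g(t).
\]
Since $f_g$ is concave and non-zero, $f_g(t)\ge c_0t$ on $[0,2\lambda+2]$ for some $c_0>0$. Taking $\epsilon<c_0$ gives a contradiction. Therefore $Y>0$, and Step 3 yields $(S_k)$ for some $k$.

It remains to show that $k=1$. By part i), Steps 1 and 2 also apply to $h=g/k+E$. We claim that both choices of $h$ give the same $\chi$. By monotonicity, $T(r)$ is a singleton except at countably many $r$. Hence \eqref{eq:chi}, with $r=\sqrt{2ky}$, determines $\chi'$ a.e.\ on $(0,Y)$. If $\tau=\infty$, then $Y$ can be made arbitrarily large. If $\tau<\infty$, the smooth triples with $r>\tau$ give $\chi'=1$ a.e.\ on $(Y,\infty)$. Since $\chi(0)=0$ for both choices, the claim follows.

Thus $\Psi_{g+E}(b)=\Psi_{g/k+E}(b)$ for the inputs considered. Choose $b$ large enough that this value is positive. If $k\ne1$, a maximizer for the larger of the two regularizers is non-zero, so $g$ is positive there. This point gives a strictly larger value for the smaller regularizer, which is a contradiction. \hfill$\square$

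\section{Proof of Corollary~\ref{cor:tree}}\label{app:tree}
We use induction from the leaves, where the claim is trivial. Suppose that, at every proper descendant of $G$, the pass is exact and the inequalities for its children hold. We show that the pass is exact at $G$ if and only if $\tau(f_G)\le\ell(f_C)$ for each child $C$.

Before its step at $G$, the pass computes $P_{E_G}$, and $E_G$ is ray-concave. By Theorem~\ref{thm:main}, exactness at $G$ is equivalent to (a). Both $E_G$ and its tangent separate over the children, and both proximity operators map a zero block to zero. Hence (a) holds if and only if each child $C$ satisfies
\begin{equation}\label{eq:child}
P_{\Omega_C}(b)=P_K(b)\quad\text{whenever }\rho_K(b)<\tau(f_G).
\end{equation}
Here $b\in\R^C$, and $K=\lambda\|\cdot\|+H_C$ is the tangent of $\Omega_C$, where $\lambda=f_C'(0+)\in(0,\infty]$ is the right derivative at zero and $H_C$ is the tangent of $E_C$.

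If $\lambda=\infty$, then $P_K\equiv\{0\}$, whereas $0\notin P_{\Omega_C}(b)$ for some $b$. In this case \eqref{eq:child} fails and $\ell(f_C)=0$, as required.

Let $\lambda<\infty$. The inequalities below $C$ make all the slopes in $H_C$ finite, so $H_C$ is a seminorm. Thus $P_{H_C}(b)$ is a single vector $r\theta$, and $r$ takes every value in $[0,\infty)$ as $b$ varies. By Theorem~\ref{thm:main}, $P_K(b)=\{(r-\lambda)_+\theta\}$. Let $T_C$ be the scalar rule of $f_C$.

If $r<\tau(f_C)$, then (a) and (b) at $C$ give $P_{\Omega_C}(b)=T_C(r)\theta$. If $r\ge\tau(f_C)$, then $r\in T_C(r)$. In that case every $v\in P_{E_C}(b)$ has $\|v\|\ge\rho_{E_C}(b)\ge r$, so $P_{\Omega_C}(b)$ contains $v$, which is longer than $(r-\lambda)_+$. In both cases,
\[
P_{\Omega_C}(b)=P_K(b)\iff T_C(r)=\{(r-\lambda)_+\}.
\]
Condition \eqref{eq:child} requires this for all $r<\lambda+\tau(f_G)$, which is exactly $\tau(f_G)\le\ell(f_C)$. The last statement of the corollary is the case in which the children of the root are the $N$ singletons. \hfill$\square$

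\end{document}
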